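\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}_{\rho}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bo}{\boldsymbol{0}}

\begin{document}

\begin{center}
{\large\bf A Short Convergence Proof of the Splitting Method for\\
Support Vector Machine with Lower Semi-continuous Loss}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
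\end{center}

\noindent{\bf Abstract:}
Mo and Ye showed that their splitting method for the kernel support vector machine converges to a stationary point when the loss is lower semi-continuous and subanalytic. We give a short proof that uses neither the nonsmooth Kurdyka--\L ojasiewicz inequality nor subdifferential calculus. The method is a relaxed proximal point iteration in a suitable norm, and along a subsequence each coordinate of the iterates moves on one analytic arc. The classical gradient inequality for analytic functions is therefore enough. The proof also halves the lower bound on the penalty parameter and removes one hypothesis on the loss.

\medskip
\noindent{\bf Keywords:} support vector machine, splitting method, subanalytic loss, curve selection, \L ojasiewicz gradient inequality.

\section{Introduction}\label{sec:1}

A support vector machine (SVM) is trained by minimizing a regularized empirical risk over a reproducing kernel Hilbert space (RKHS). Many useful losses are nonconvex, and some are discontinuous. For such losses, Mo and Ye \cite{MY} proposed a splitting method derived from the alternating direction method of multipliers (ADMM). Their main result \cite[Theorem 4.1]{MY} gives convergence of the whole iterative sequence to a stationary point for lower semi-continuous (L.S.C.) subanalytic losses. A Banach space version appears in \cite{MWY}.

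Their proof follows \cite{GHW,LP} and applies the Kurdyka--\L ojasiewicz (KL) inequality to the augmented Lagrangian, a nonsmooth function of three vectors. The simplest alternative known to us combines the Douglas--Rachford envelope analysis of Themelis and Patrinos \cite{TP} with the general KL scheme (see \cite{ABS,BST}). On either route one checks that a merit function of many variables is subanalytic, invokes a nonsmooth KL theorem (see \cite{BDL,BDLS}), and estimates a limiting subdifferential. One must also identify the value of the merit function at cluster points, and then either make the KL inequality uniform on the cluster set or trap the iterates near one cluster point.

In this paper, we replace these steps by one subsequence argument. Each term of the empirical risk depends on a single real variable, so its graph is a plane curve, and a bounded sequence on that curve has a subsequence on one analytic arc. In the parameters of these arcs the objective is analytic, and each iterate of the subsequence minimizes a smooth function on an open cube. Ordinary calculus then applies, even if the loss has corners or jumps. We quote only two results, curve selection in the plane and \L ojasiewicz's inequality for analytic functions. The second is the smooth special case of the KL theorem quoted in \cite{MY}. No lemma of \cite{MY} and no convergence theorem for an algorithm is used.

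Several ingredients are borrowed. Our decreasing quantity is a value of the envelope in \cite{TP}, where the sharp penalty threshold for descent was also found. The identification of a forward-backward step with a proximal step for the whole objective appears in \cite[Theorem 4.1]{ATP}. The final summation is \L ojasiewicz's argument, in the discrete form of \cite{AMA,AB}. Gradient inequalities have been transported through changes of variables in \cite{Fe,JO}, among other works. Our contribution is the coordinatewise reduction in Lemmas \ref{lem:arc} and \ref{lem:gap}, and the short proof that results from it.

Section \ref{sec:2} fixes notation and states the two quoted results. Section \ref{sec:3} rewrites the splitting method in proximal form. Section \ref{sec:4} proves the convergence theorem and then recovers the rates. Section \ref{sec:5} gives examples concerning the hypotheses.

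\section{Notations and Preliminaries}\label{sec:2}

Let $(\bx_i,y_i)\in X\times\{+1,-1\}$, $i=1,\dots,N$, be training data, and let $\cH$ be an RKHS on $X$ with kernel $K$. Given a loss $L:X\times\{+1,-1\}\times\R\to[0,\infty)$, put
\[
\ell_i=\frac1N L(\bx_i,y_i,\cdot),\qquad F(\ba)=\sum_{i=1}^N\ell_i(\alpha_i),\qquad Sf=(f(\bx_1),\dots,f(\bx_N))^T .
\]
The linear map $S:\cH\to\R^N$ is bounded. For $\lambda>0$, the SVM problem is
\begin{equation}\label{eq:svm}
\inf_{f\in\cH}R(f),\qquad R(f):=F(Sf)+\lambda\|f\|_{\cH}^2 .
\end{equation}
A point $s$ is stationary if $0$ belongs to the limiting subdifferential $\partial R(s)$. This holds whenever $R(f)\ge R(s)-C\|f-s\|_{\cH}^2$ for some $C$ and all $f$, since $0$ is then, by definition, even a Fr\'echet subgradient.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Throughout, the symmetric matrix $A=(K(\bx_i,\bx_j))_{i,j}$ is strictly positive definite. Set
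\[
Q=2\lambda A^{-1},\qquad J(\ba)=F(\ba)+\tfrac12\ba^TQ\ba,\qquad V=\operatorname{span}\{K(\bx_i,\cdot):1\le i\le N\}.
\]
If $f=\sum_i c_iK(\bx_i,\cdot)$, then $Sf=A\bc$ and $\|f\|_{\cH}^2=\bc^TA\bc$. In particular, $S$ maps $V$ isomorphically onto $\R^N$. Orthogonal projection onto $V$ preserves $Sf$ and does not increase $\|f\|_{\cH}$, so
\begin{equation}\label{eq:RJ}
R(f)\ge J(Sf)\quad\text{for all }f\in\cH,\quad\text{with equality for }f\in V.
\end{equation}

A subset of $\R^n$ is semianalytic if, near each point of $\R^n$, it is a finite union of sets given by finitely many analytic equations and inequalities. It is subanalytic if, near each point of $\R^n$, it agrees with a projection of a bounded semianalytic set. Intersecting with an open half-space preserves this property, as it only adds one inequality. A function is subanalytic if its graph is. We use the following classical facts (see \cite{Lo}, \cite[Section 6]{BM} and \cite{BDL}).

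\medskip
\noindent{\bf Curve selection.} {\it If $Z\subseteq\R^2$ is subanalytic and $p$ lies in its closure, there is an analytic map $(-1,1)\to\R^2$ that sends $0$ to $p$ and $(0,1)$ into $Z$.}

\medskip
\noindent{\bf Gradient inequality.} {\it If $g$ is real analytic near $\bo\in\R^N$, there are $\beta\in[\frac12,1)$ and $C>0$ such that $|g(\bt)-g(\bo)|^{\beta}\le C\|\nabla g(\bt)\|$ for all $\bt$ near $\bo$.}

\section{Splitting Method and Its Proximal Form}\label{sec:3}

In this section, we reduce the method of \cite{MY} to two properties. Its augmented Lagrangian is
\[
\cL(\ba,\bc,\bg)=F(\ba)+\lambda\bc^TA\bc+\bg^T(\ba-A\bc)+\frac\rho2\|\ba-A\bc\|^2,\qquad\rho>0 .
\]
From an arbitrary $(\ba^0,\bc^0,\bg^0)$, the method computes
\begin{align}
\ba^{k+1}&\in\operatorname*{argmin}_{\ba\in\R^N}\cL(\ba,\bc^k,\bg^k),\tag{S-1}\label{S1}\\
\bc^{k+1}&=\operatorname*{argmin}_{\bc\in\R^N}\cL(\ba^{k+1},\bc,\bg^k),\tag{S-2}\label{S2}\\
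\bg^{k+1}&=\bg^k+\rho(\ba^{k+1}-A\bc^{k+1}),\tag{S-3}\label{S3}\\
s^{k+1}&=\sum_{i=1}^N c_i^{k+1}K(\bx_i,\cdot).\tag{S-4}\label{S4}
\end{align}
As in the analysis in \cite{MY}, the subproblems are solved exactly and the iteration is not stopped. For an L.S.C. loss, \eqref{S1} is an L.S.C. coercive problem, and any of its minimizers may be chosen. Problem \eqref{S2} is quadratic and strictly convex.

Suppose that $\rho>2\lambda\|A^{-1}\|=\|Q\|$. Then $M=\rho I-Q$ is positive definite and defines the norm $\|\bz\|_M=(\bz^TM\bz)^{1/2}$. Write $\bu^k=A\bc^k=Ss^k$.

\begin{proposition}\label{prop:prox}
If $\rho>2\lambda\|A^{-1}\|$, then for every $k\ge1$,
\begin{gather}
\ba^{k+1}\ \text{minimizes}\ J(\ba)+\tfrac12\|\ba-\bu^k\|_M^2\ \text{over}\ \R^N,\tag{P-1}\label{P1}\\
\|\ba^{k+1}-\bu^{k+1}\|_M\le\tfrac12\|\ba^{k+1}-\bu^k\|_M.\tag{P-2}\label{P2}
\end{gather}
\end{proposition}

\begin{proof}
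By \eqref{S3}, the optimality condition of \eqref{S2} reads $A(2\lambda\bc^{k+1}-\bg^{k+1})=\bo$. Hence $\bg^k=Q\bu^k$ for $k\ge1$. Expanding $\frac12\ba^TQ\ba$ about $\bu^k$ now gives
\begin{equation}\label{eq:id}
\cL(\ba,\bc^k,\bg^k)=J(\ba)+\tfrac12(\ba-\bu^k)^TM(\ba-\bu^k),
\end{equation}
which proves \eqref{P1}. Next, \eqref{S3} becomes $Q(\bu^{k+1}-\bu^k)=\rho(\ba^{k+1}-\bu^{k+1})$, or equivalently
\[
\ba^{k+1}-\bu^{k+1}=(\rho I+Q)^{-1}Q\,(\ba^{k+1}-\bu^k).
\]
In an orthonormal eigenbasis of $Q$, both $M$ and $(\rho I+Q)^{-1}Q$ are diagonal. The diagonal entries of the latter are $q/(\rho+q)\in(0,\frac12)$, where $q$ runs over the eigenvalues of $Q$. This proves \eqref{P2}.
\end{proof}

\section{Convergence Analysis}\label{sec:4}

In this section, we deduce convergence from \eqref{P1} and \eqref{P2}.

\begin{assum}[Loss Function]\label{ass}
Each function $L(\bx_i,y_i,\cdot):\R\to[0,\infty)$ is L.S.C. and subanalytic.
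\end{assum}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $A$ be strictly positive definite, and let $\rho>2\lambda\|A^{-1}\|$. For every initial value and every choice of minimizers in \eqref{S1}, the sequence $\{s^k\}$ has finite length and converges in $\cH$ to a stationary point $s^*$ of Optimization \eqref{eq:svm}. Moreover,
\begin{equation}\label{eq:stat}
R(f)\ge R(s^*)-\frac\rho2\|S(f-s^*)\|^2\qquad\text{for all }f\in\cH .
\end{equation}
\end{theorem}

This contains \cite[Theorem 4.1]{MY}, which assumes in addition that $\rho>4\lambda\|A^{-1}\|$ and $0\notin\partial L(\bx,y,0)$.

For $k\ge1$, put
\[
r_k=\|\ba^{k+1}-\bu^k\|_M,\qquad E_k=J(\ba^{k+1})+\tfrac12r_k^2 .
\]
Thus $E_k$ is the minimum value in \eqref{P1}. Testing the next minimization at $\ba^{k+1}$ and using \eqref{P2}, we get
\begin{equation}\label{eq:descent}
E_{k+1}\le J(\ba^{k+1})+\tfrac18r_k^2=E_k-\tfrac38r_k^2 .
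\end{equation}
Hence $E_k$ decreases to a limit $E_*\ge0$, $r_k\to0$ and $J(\ba^{k+1})\to E_*$. Let $v_k=E_k-E_*$. All terms of $J$ are nonnegative and $Q$ is positive definite, so for each $i$ the points $(\alpha_i^{k+1},\ell_i(\alpha_i^{k+1}))$ form a bounded sequence in the graph of $\ell_i$.

The proof of the theorem rests on two lemmas. The first places such points on an arc, and the second compares $v_k$ with $r_k$.

\begin{lemma}\label{lem:arc}
Let $\ell:\R\to\R$ be subanalytic. Every bounded sequence in the graph of $\ell$ has a subsequence of the form $(\phi(t_j),\psi(t_j))$, where $t_j\in(0,1)$, $t_j\to0$, the functions $\phi,\psi$ are analytic on $(-1,1)$, and $\psi=\ell\circ\phi$ on $(0,1)$.
\end{lemma}

\begin{proof}
Take a subsequence $(a_j,\ell(a_j))\to(a,b)$ on which the sign $\sigma\in\{-1,0,1\}$ of $a_j-a$ is constant. If $\sigma=0$, take $\phi$ and $\psi$ constant. Otherwise, apply curve selection at $(a,b)$ to the set $\{(z,\ell(z)):\sigma(z-a)>0\}$. We obtain analytic functions $\phi,\psi$ with $\phi(0)=a$, such that $\sigma(\phi-a)>0$ and $\psi=\ell\circ\phi$ on $(0,1)$.

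Fix $\varepsilon\in(0,1)$. For all large $j$, the number $a_j$ lies strictly between $\phi(0)$ and $\phi(\varepsilon)$, so $\phi(t)=a_j$ has a solution in $(0,\varepsilon)$. Its least positive solution $t_j$ therefore exists for large $j$ and tends to $0$, and $\psi(t_j)=\ell(a_j)$.
\end{proof}

\begin{lemma}\label{lem:gap}
Under the hypotheses of Theorem \ref{thm:main}, there is $\theta\in(0,1)$ such that $v_k^{\theta}\le r_k$ for all large $k$.
\end{lemma}

\begin{proof}
Suppose not. Then along a subsequence there are $\theta_k\in(0,1)$ with
\begin{equation}\label{eq:contra}
r_k<v_k^{\theta_k},\qquad\theta_k\to1 .
\end{equation}
In particular, $v_k>0$ there. Apply Lemma \ref{lem:arc} to $\ell_1,\dots,\ell_N$ in turn, obtaining arcs $(\phi_i,\psi_i)$. Along a further subsequence, to which we now restrict $k$, we have
\[
\ba^{k+1}=\Phi(\bt^k),\qquad\bt^k\in(0,1)^N,\qquad\bt^k\to\bo,
\]
where $\Phi(\bt)=(\phi_1(t_1),\dots,\phi_N(t_N))^T$. The function
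\[
g(\bt)=\sum_{i=1}^N\psi_i(t_i)+\tfrac12\Phi(\bt)^TQ\,\Phi(\bt)
\]
is analytic on $(-1,1)^N$ and equals $J\circ\Phi$ on $(0,1)^N$. By continuity of $g$, we have $g(\bo)=\lim J(\ba^{k+1})=E_*$.

By \eqref{P1}, the point $\bt^k$ minimizes the smooth function $g(\bt)+\frac12\|\Phi(\bt)-\bu^k\|_M^2$ on the open cube $(0,1)^N$. Since the Jacobian $D\Phi$ is bounded near $\bo$, it follows that
\[
\nabla g(\bt^k)=-D\Phi(\bt^k)^TM(\ba^{k+1}-\bu^k)=O(r_k).
\]
The gradient inequality for $g$, with exponent $\beta\in[\frac12,1)$, now gives
\[
v_k=g(\bt^k)-g(\bo)+\tfrac12r_k^2=O(r_k^{1/\beta}),
\]
because $1/\beta\le2$ and $r_k\to0$. Together with \eqref{eq:contra}, this yields $v_k^\beta\le Cr_k<Cv_k^{\theta_k}$, that is, $1<Cv_k^{\theta_k-\beta}$, for a constant $C$ and all large $k$ in the subsequence. This is impossible, since $v_k\to0$ and $\theta_k-\beta\to1-\beta>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
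Let $k$ be large. If $v_k>0$, the concavity of $z\mapsto z^{1-\theta}$, inequality \eqref{eq:descent} and Lemma \ref{lem:gap} give
\[
\frac{v_k^{1-\theta}-v_{k+1}^{1-\theta}}{1-\theta}\ge\frac{v_k-v_{k+1}}{v_k^{\theta}}\ge\frac38\,\frac{r_k^2}{v_k^\theta}\ge\frac38r_k .
\]
If $v_k=0$, then $v_{k+1}=r_k=0$ by \eqref{eq:descent}, and the outer inequality still holds. By \eqref{P2}, $\|\bu^{k+1}-\bu^k\|_M\le\frac32r_k$. Summing, we obtain
\begin{equation}\label{eq:length}
\sum_{j\ge k}\|\bu^{j+1}-\bu^j\|_M\le\frac{4}{1-\theta}\,v_k^{1-\theta}.
\end{equation}
Hence $\bu^k$ converges to some $\bu^*$, and so does $\ba^k$, as $r_k\to0$. Since $S:V\to\R^N$ is an isomorphism, $\{s^k\}$ has finite length and converges to the point $s^*\in V$ with $Ss^*=\bu^*$.

Finally, let $k\to\infty$ in \eqref{P1}. The lower semi-continuity of $J$ gives
\begin{equation}\label{eq:limit}
J(\bu^*)\le E_*\le J(\ba)+\tfrac12\|\ba-\bu^*\|_M^2\qquad\text{for all }\ba\in\R^N .
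\end{equation}
Take $\ba=Sf$, and use \eqref{eq:RJ} and $\|\bz\|_M^2\le\rho\|\bz\|^2$. The result is \eqref{eq:stat}. As $S$ is bounded, $s^*$ is stationary.
\end{proof}

The same inequalities yield the rates of convergence, of the type introduced for proximal methods in \cite{AB}.

\begin{proposition}\label{prop:rate}
Under the hypotheses of Theorem \ref{thm:main}, let $\theta\in(0,1)$ be any exponent such that $v_k^\theta=O(r_k)$.

{\rm(i)} If $\theta<\frac12$, then $s^k=s^*$ for all large $k$.

{\rm(ii)} If $\theta=\frac12$, then $\|s^k-s^*\|_{\cH}=O(\xi^k)$ for some $\xi\in(0,1)$.

{\rm(iii)} If $\theta>\frac12$, then $\|s^k-s^*\|_{\cH}=O\big(k^{\frac{1-\theta}{1-2\theta}}\big)$.
\end{proposition}

\begin{proof}
Estimate \eqref{eq:length} holds with a different constant, so $\|s^k-s^*\|_{\cH}=O(v_k^{1-\theta})$. All three claims follow if some $v_k$ vanishes, so assume that none does. By \eqref{eq:descent}, there is $\kappa\in(0,1)$ with $v_k-v_{k+1}\ge\kappa v_k^{2\theta}$ for large $k$. For $\theta<\frac12$ this gives $v_k^{1-2\theta}\ge\kappa$, contradicting $v_k\to0$. For $\theta=\frac12$ it gives $v_{k+1}\le(1-\kappa)v_k$. For $\theta>\frac12$, the convexity of $z\mapsto z^{1-2\theta}$ gives
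\[
v_{k+1}^{1-2\theta}-v_k^{1-2\theta}\ge(2\theta-1)v_k^{-2\theta}(v_k-v_{k+1})\ge(2\theta-1)\kappa ,
\]
and hence $v_k=O(k^{1/(1-2\theta)})$.
\end{proof}

\begin{remark}
The rates in \cite{MY} are expressed through a KL exponent of $\cL$ at the limit, and they follow from Proposition \ref{prop:rate}. Indeed, at $(\ba^{k+1},\bc^k,\bg^k)$ the function $\cL$ has the value $E_k$ and the subgradient $(\bo,-\rho A\bz,\bz)=O(r_k)$, where $\bz=\ba^{k+1}-\bu^k$. At the limit of these points its value is $J(\bu^*)$, which equals $E_*$ by \eqref{eq:limit}. So a KL exponent $\theta>0$ gives $v_k^\theta=O(r_k)$, and the exponent $0$ gives this for every $\theta\in(0,1)$.
\end{remark}

\section{Examples}\label{sec:5}

We close with two examples concerning the hypotheses that have been relaxed.

\subsection{Losses That Are Stationary at the Origin}

Consider the ramp loss $\min\{1,\max\{0,1-yt\}\}$ and the L.S.C. 0-1 loss, which equals $1$ if $yt<0$ and $0$ otherwise. Each is constant on a closed half-line with endpoint $t=0$, so $0\in\partial L(\bx,y,0)$. They thus fail \cite[Assumption 4.1(ii)]{MY}, while Theorem \ref{thm:main} covers both.

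That assumption serves to exclude the limit $s^*=0$. Indeed, if $\bu^*=\bo$, then \eqref{eq:limit} gives $F(\bo)\le F(\ba)+\frac\rho2\|\ba\|^2$. Varying one coordinate at a time shows that $0\in\partial L(\bx_i,y_i,0)$ for every $i$.

\subsection{The Threshold for the Penalty Parameter}

In agreement with the tightness results of \cite{TP}, Theorem \ref{thm:main} fails at $\rho=2\lambda\|A^{-1}\|$. Take $N=1$, $A=1$, $\lambda=\frac12$, $\rho=1$ and $L(\bx,y,t)=\max\{0,1-|t|\}$, and start from $c^0=\gamma^0=\frac13$. Then $\gamma^k=c^k$ for all $k$, and \eqref{eq:id} holds with $M=0$. Step \eqref{S1} therefore minimizes $J(\alpha)=\max\{0,1-|\alpha|\}+\frac12\alpha^2$, whose minimizers are $\pm1$. Step \eqref{S2} gives $c^{k+1}=\frac12(\alpha^{k+1}+c^k)$. The admissible choice $\alpha^k=(-1)^k$ produces $c^k=\frac13(-1)^k$, so $\{s^k\}$ does not converge.

\end{document}
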